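# A Short Proof and a Correction of the Convergence Conditions for Bacterial Self-Organization into Micro-Colonies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canzian, Zhao, Wong and van der Schaar describe the birth of bacterial micro-colonies by a network formation game between low and high type bacteria. Their main result states when a stable network emerges with probability 1, with probability 0, or by chance. We give a short proof of this classification for complete information, and for incomplete information with minimum link length 1. The proof rests on a degree bound and a parity count. It recovers the original conditions wherever they are true, and it corrects them in the two cases where they can fail: a single high type bacterium, and an odd number, at least three, of low type bacteria. For incomplete information with a longer minimum link length, one counting argument strengthens the original condition for non-convergence and disproves the original condition for convergence. We restore the latter when the minimum link length is large enough and any time slot may pass without a meeting.

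**Index Terms.** Micro-colony, network formation game, stable network, myopic dynamics.

## I. Introduction

A biofilm begins when bacteria on a surface gather into small groups called *micro-colonies*. The members of a group share the polysaccharides they secrete, but secretion has a price, so a selfish cell may prefer to stay alone. Canzian, Zhao, Wong and van der Schaar [1] model this tension as a game. *Low type* bacteria link for free, while *high type* bacteria pay a cost to be linked and give more to their companions. Under *complete information* a bacterium knows the value of a link before forming it. Under *incomplete information* it learns the value afterwards, and must keep the link for at least $\ell_{min}$ time slots.

The central question is whether the population reaches a *stable network*, in which everyone is permanently linked. Let $P$ be the probability that it does. The main theorem of [1] (Theorem 2 there) characterizes $P=1$ and $P=0$ under complete information. Its companion (Theorem 5 there) treats incomplete information.

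In this work we prove the characterization directly. The process adds acceptable links until none is left. To obtain $P=1$ it is therefore enough to find one acceptable link in any network that has an unlinked bacterium and no negative utility. We find this link by looking at degrees, without asking how the network was formed.

The theorems of [1] cannot be proved exactly as stated, because some of their cases are false. We prove the following.

- Under complete information, and under incomplete information with $\ell_{min}=1$, we decide for all parameters whether $P=1$, $0<P<1$ or $P=0$. The answer agrees with [1] except for some costs when there is exactly one high type bacterium, or when the number of low type bacteria is odd and at least three.
- Under incomplete information with $\ell_{min}\ge2$, we prove a stronger form of the sufficient condition of [1] for $P=0$. Its sufficient condition for $P=1$ is false. We prove that condition under two added hypotheses: $\ell_{min}$ is large enough, and a meeting is never certain.

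Section II discusses earlier work. Sections III and IV recall the model and the game. Section V contains the proofs, Section VI the counterexamples, and Section VII closing comments.

## II. Related Works

### A. Micro-colony formation

The closest work is [1], which we cite in its arXiv version. We know of no other proof of its convergence conditions. That proof passes through a description of the equilibrium actions, bounds on the sizes of micro-colonies, and a structure theorem for non-convergent evolutions. The structure theorem is obtained by going back to the first link of a high type bacterium and showing that the others can imitate it. Our degree and parity argument makes this theorem unnecessary, and the size bounds reduce to a one-line estimate.

Several ingredients come from [1]: the all-or-nothing rule for breaking links, the monotonicity of utilities, the star and the pairing as extreme configurations, the equivalence of the two information settings when $\ell_{min}=1$, and the lower bound on the benefit in a large component. The degree and parity argument, the count of recent links, and the corrections are, to our knowledge, new.

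### B. Network science

Benefits that decay with distance go back to the connections model of Jackson and Wolinsky [2], and random meetings of myopic agents to Watts [3]. Song and van der Schaar [4] study such dynamics under incomplete information. Lemma 1 below is an elementary instance of the method of *improving paths* of Jackson and Watts [5], which studies a random process through its possible sequences of link changes. No result of these papers is needed in our proofs.

## III. System Model

There are $K\ge2$ bacteria. Bacterium $i$ has a type $t_i\in\{L,H\}$, and $K(L)$ and $K(H)$ count the two types. A *network* $\mathcal G$ is a set of undirected links between bacteria, and $d_{ij}$ is the distance between $i$ and $j$ in it. A bacterium without links is a *singleton*; otherwise it is *linked*.

Time runs in slots. The network at the start of slot $n$ is $\mathcal G^{(n)}$, with $\mathcal G^{(1)}=\emptyset$. A link formed in slot $n$ has *length* $q$ in slot $n+q$. We call it *mature* once its length reaches a fixed integer $\ell_{min}\ge1$.

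## IV. Dynamic Network Formation Game

### A. Utility structure

Fix $0<\delta<1$, $f(H)>f(L)>0$ and $c(H)>c(L)=0$. The *benefit* of $i$ is

$$b_i=\sum_j\delta^{d_{ij}-1}f(t_j),$$

where $j$ ranges over the other members of its component. Its *utility* $u_i$ is $0$ if it is a singleton, and $b_i-c(t_i)$ otherwise. Adding a link lowers no benefit and strictly raises the benefits of its endpoints.

We call a network *viable* if all utilities are non-negative.

### B. The game

Slot $n$ has two steps.

1. Any mature link may be broken by either endpoint. This leaves an intermediate network $\overline{\mathcal G}^{(n)}$.
2. If $\overline{\mathcal G}^{(n)}$ has $s\ge1$ singletons, then with probability $\gamma(s)>0$ a uniformly chosen singleton $i$ meets some $j\ne i$, and the two may link. The partner $j$ is drawn with probability proportional to a positive function of its degree. The result is $\mathcal G^{(n+1)}$.

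Since there are finitely many networks, each possible meeting has conditional probability at least some fixed $\varepsilon>0$.

### C. Equilibrium behavior

Bacteria maximize their immediate utility and resolve ties in favor of links. A bacterium that drops some links but keeps another loses benefit and saves no cost. Hence step 1 follows a single rule.

> **(R)** Bacterium $i$ breaks all its links if they are all mature and $u_i<0$. Otherwise it breaks none.

In step 2, under complete information, the link forms if and only if it lowers the utility of neither endpoint. Under incomplete information it always forms.

### D. Micro-colonies and stable networks

A link is *stable* if no sequence of meetings leads to its being broken in step 1. The *micro-colonies* are the components, of size at least two, formed by the stable links. A network is *stable* if its micro-colonies cover the population.

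In a network without singletons no meeting occurs and the links simply age. By (R), some link is eventually broken if and only if some utility is negative. Therefore

$$\text{a network is stable}\iff\text{it is viable and has no singleton.}$$

A stable network never changes, and there are finitely many networks. So the probability $P$ that $\mathcal G^{(n)}$ converges to a stable network is the probability that it reaches one.

## V. Evolution to a Stable Network

### A. Complete information setting

A *move* adds to a viable network a link $(i,j)$, with $i$ a singleton, in such a way that the network stays viable. Benefits do not fall and $c(L)=0$, so there is only one thing to check: *each endpoint that was a high type singleton must receive benefit at least $c(H)$.* A *run* is a sequence of moves that starts from the empty network and cannot be extended. Runs are finite, because each move reduces the number of singletons.

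The first result removes probability from the problem.

**Lemma 1.** *Under complete information, $P=1$ if and only if every run ends without singletons, and $P=0$ if and only if no run does.*

*Proof.* In a viable network no link is broken, by (R). At a meeting, a linked endpoint always agrees, and a singleton agrees if and only if its new utility is non-negative. So the link forms exactly when it is a move. Each available move has probability at least $\varepsilon$ in each slot. Hence the process completes a run with probability 1, and every run has positive probability. The final network is viable, so it is stable exactly when it has no singleton. ∎

To state the classification, put

$$\sigma(d)=(1+d\delta)f(L),\qquad
\beta=\begin{cases}f(H)&\text{if }K(H)\ge2,\\0&\text{otherwise,}\end{cases}\qquad
r=\begin{cases}0&\text{if }K(L)\le1,\\1&\text{if }K(L)\ge2\text{ is even},\\2&\text{if }K(L)\ge3\text{ is odd.}\end{cases}$$

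**Theorem 1.** *Assume complete information. If $K(H)=0$, then $P=1$. If $K(H)\ge1$, then*

$$P=1\iff c(H)\le\max\{\beta,\sigma(r)\},$$

$$P=0\iff c(H)>\max\{\beta,\sigma(K(L)-1)\}.$$

*Proof.* We apply Lemma 1 throughout. If $K(H)=0$, a singleton can link to anyone, so $P=1$. If $c(H)\le\beta$, a high type singleton can link to any other high type bacterium. Once all of these are linked, a low type singleton can link to anyone. Again $P=1$.

Now let $K(H)\ge1$ and $c(H)>\beta$, so that no move joins two high type singletons. If $K(L)=0$, there is no move and $P=0$, as claimed, since both maxima equal $\beta$. Assume therefore that $K(L)\ge1$.

A singleton that links to $j$ receives at least $\sigma(d)$ if $j$ already has at least $d$ neighbors. It receives at most $\sigma(d)$ if the component of $j$ consists of at most $d+1$ bacteria, all of low type. These two bounds give the four implications we need.

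1. *If $c(H)>\sigma(K(L)-1)$, then $P=0$.* No component of low type bacteria offers enough, so no move can be the first to involve a high type bacterium.

2. *If $c(H)\le\sigma(K(L)-1)$, then $P>0$.* Fix a low type bacterium. Attach to it all the other low type bacteria, and then all the high type bacteria. This is a run that leaves no singleton.

3. *If $c(H)>\sigma(r)$, then $P<1$.* Pair off the low type bacteria, and if $r=2$ attach the remaining one to a pair. No further move joins two low type bacteria. Each component has at most $r+1$ members, so no move involves a high type bacterium either. This is a run that leaves a singleton.

4. *If $c(H)\le\sigma(r)$, then $P=1$.* We find a move in any viable network with a singleton $i$. If $c(H)\le f(L)$, every link at $i$ is a move. Otherwise $r\ge1$, and so $K(L)\ge2$. If some $j$ has at least $r$ neighbors, then $(i,j)$ is a move. If there is no such $j$, then either $r=1$ and the network is empty, or $r=2$ and its links are disjoint. In the second case $K(L)$ is odd, and no link joins different types, since its high type end would have utility $f(L)-c(H)<0$. In both cases some low type bacterium is a singleton, and linking it to another low type bacterium is a move. ∎

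*Remark 1.* In our notation, [1, Theorem 2] makes two assertions.

- $P=1$ if and only if $K(H)=0$, or $c(H)\le f(H)$, or both $c(H)\le\sigma(1)$ and $K(L)\ge2$.
- $P=0$ if and only if $K(H)\ge1$ and $c(H)>\max\{f(H),\sigma(K(L)-1)\}$.

The inequality $c(H)>\sigma(K(L)-1)$ is written there as $K(L)<N_{th,1}-1$. For $K(H)\ne1$, Theorem 1 gives exactly the second assertion, and exactly the first when $K(L)$ is even or equal to 1. Two changes are needed elsewhere. For odd $K(L)\ge3$, the bound $\sigma(1)$ becomes $\sigma(2)$. For $K(H)=1$, the term $f(H)$ disappears; if also $K(L)=1$, the criterion for $P=1$ is $c(H)\le f(L)$.

### B. Incomplete information setting

Here a bacterium may hold a link that it regrets. The next theorem shows that this has no effect on the classification when $\ell_{min}=1$, and that in general only a bounded number of bacteria can be held in this way.

**Theorem 2.** *Assume incomplete information.*

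*(a) If $\ell_{min}=1$, the conclusions of Theorem 1 hold.*

*(b) For every $\ell_{min}$, we have $P=0$ if $K(H)\ge1$ and*

$$c(H)>\big(\min\{K(H),2\ell_{min}\}-1\big)f(H)+K(L)f(L).\tag{1}$$

*Proof.* (a) Suppose that $\overline{\mathcal G}^{(n)}$ is viable and a meeting adds a link. If this is a move, nothing breaks in the next slot. If it is not, the bacteria with negative utility are endpoints that have no other link. By (R), exactly the new link breaks, and it does so before the next meeting. Thus the intermediate networks evolve by moves. Lemma 1 holds with the same proof, and Theorem 1 follows from it as before.

(b) We show by induction that at most $2\ell_{min}$ high type bacteria are linked in $\mathcal G^{(n)}$. This is clear for $n=1$. If it holds for $n$, then by (1) every linked high type bacterium has negative utility. By (R), each of them becomes a singleton in step 1 unless it has an immature link. At most one link forms per slot, so there are at most $\ell_{min}-1$ immature links. Hence at most $2(\ell_{min}-1)$ high type bacteria stay linked, and step 2 adds at most two. This completes the induction.

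It follows that each high type bacterium is at all times a singleton or has negative utility. So no $\mathcal G^{(n)}$ is stable. ∎

*Remark 2.* For $\ell_{min}\ge2$, [1, Theorem 5] gives $P=0$ when $K(H)\ge1$ and $c(H)>(K-1)f(H)$, written there as $K<N_{th,3}$. This condition implies (1).

The one remaining assertion of [1, Theorem 5] concerns the range $f(L)<c(H)<f(L)/(1-\delta)$. There is then a threshold $N_{th,4}$, depending only on $f(L)$, $c(H)$ and $\delta$, from which on the integers $N$ satisfy

$$(1+\delta+\dots+\delta^{N-2})f(L)\ge c(H).\tag{2}$$

The assertion is that $P=1$ whenever $\ell_{min}\ge2$, $K\ge N_{th,4}$ and $K(H)\ge N_{th,4}-2$. It is false, because the right side of (1) stays bounded as $K(H)$ grows; see Example 3. It becomes true when links last long enough and meetings can pause.

**Proposition 1.** *Assume incomplete information and $\gamma(s)<1$ for all $s$. Let $N\ge2$ be an integer satisfying (2). If $K\ge N$, $K(H)\ge N-2$ and $\ell_{min}\ge N-1$, then $P=1$.*

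*Proof.* The network, together with its link lengths capped at $\ell_{min}$, is a finite Markov chain. It therefore suffices to reach a stable network from each state with positive probability. First let slots pass without meetings until the network is viable. This happens because all links mature, and after that a negative utility always causes a link to be lost.

Suppose that some high type bacterium $j$ is now linked, so that $b_j\ge c(H)$. By (2), $f(H)>f(L)\ge(1-\delta)c(H)$. A singleton that links to $j$ thus receives $f(H)+\delta b_j\ge c(H)$. Attaching all singletons to $j$ gives a stable network.

Otherwise all high type bacteria are singletons, and we build a component of size at least $N$ in consecutive slots. If the network has a link, attach $N-2$ high type bacteria to one of its endpoints. If the network is empty, form a star on $N$ bacteria. Nothing breaks meanwhile, since low type bacteria never break links and the new links are immature during these at most $N-1$ slots.

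In any component, the $q$-th nearest companion of a member is at distance at most $q$. By (2), every member of a component of size at least $N$ therefore has benefit at least $c(H)$. So the network is now viable, and it stays viable as the remaining singletons are attached to this component. ∎

## VI. Counterexamples

The following examples show that the statements of [1] had to be changed.

**Example 1 (an odd number of low type bacteria).** Assume complete information, with $K(L)=3$, $K(H)=2$, $f(L)=1$, $f(H)=3/2$, $\delta=1/2$ and $c(H)=2$. According to [1], $P<1$. A singleton or a low type pair offers at most $3/2$, so the high type bacteria wait until the three low type bacteria have formed a path. The center of that path offers $2$, so both high type bacteria eventually join. Thus $P=1$.

**Example 2 (one high type bacterium).** Assume complete information, with $K(L)=K(H)=1$, $f(L)=1$ and $f(H)=c(H)=2$. According to [1], $P=1$. The only possible link gives the high type bacterium utility $-1$, so $P=0$.

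**Example 3 (short-lived links).** Assume incomplete information, with $\ell_{min}=2$, $K(L)=2$, $f(L)=1$, $f(H)=2$, $\delta=0.9$ and $c(H)=9$. Since $1<9<1/(1-\delta)=10$, the threshold $N_{th,4}$ is finite, and according to [1] we have $P=1$ for all large $K(H)$. But the right side of (1) is at most $3\cdot2+2=8$. Thus $P=0$ for every $K(H)\ge1$.

The argument of [1] for this last case builds an arbitrarily large component before anyone can leave. However, a new link holds only its own two endpoints, and earlier members can leave while later ones arrive.

## VII. Conclusion and Future Work

Under complete information, and under incomplete information with $\ell_{min}=1$, two cost thresholds separate certain, possible and impossible convergence. Unless two high type singletons can afford to link, the upper threshold is set by a star of all the low type bacteria, and the lower one by their division into pairs and at most one triple. For incomplete information with $\ell_{min}\ge2$, our conditions are only sufficient, and an exact classification is left open.
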